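\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{note}{Note}

\DeclareMathOperator{\bbE}{\mathbb E}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\spn}{span}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\hY}{\widehat Y}
\newcommand{\LS}{\widehat Y^{\rm LS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\title{Optimal Rates for Networked Information Aggregation\\ with Parent-Aware Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In networked information aggregation \citep{krr}, each learner on a path fits a linear predictor from its own features and its parent's prediction. \citet{pal} showed that a cyclic Gaussian instance has error $\Omega(1/\sqrt p)$ after $p$ passes over the features, whichever regular convex loss $\ell(\hY,Y)$ the learners use. We ask what happens if the loss may also depend on the parent's prediction, as it does in distillation. The network and the form of the messages stay the same, and we require that no prediction be less correlated with the label than the one before it. On the cyclic instance, the optimal error drops to exactly $1/(p+1)$.

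In general, the answer depends on the number $M$ of parties taking turns along the path. For a normalized label with bounded coefficients, and an arbitrary prediction entering the path, the optimal worst case error at depth $D$ is $\Theta(1/D^2)$ for $M=2$, and $\Theta(M/D)$ for every $M\geq3$. By comparison, least squares has the rate $\Theta(M^2/D)$ \citep{rates}. Thus two parties can accelerate beyond $1/D$ and three cannot, even if every loss is designed with full knowledge of the instance. The lower bound moves the difference features of the cyclic instance from a line to a binary tree, where the nonlinear learning dynamics obey a maximum principle.
\end{abstract}

\tableofcontents

\section{Problem Setup}\label{sec:setup}
Learners $1\to2\to\cdots$ on a path try to predict a label $Y$. All random variables are square integrable, we write $\ip UW=\bbE UW$, and we normalize $\|Y\|=1$. Learner $t$ sees finitely many features, with span $S_t$, and the prediction $\hY_{t-1}$ of its parent. It outputs a predictor
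\[
\hY_t\in V_t:=S_t+\bbR\hY_{t-1},\qquad\text{with error}\qquad \Err(t)=\|\hY_t-Y\|^2 .
\]
The \emph{incoming prediction} $\hY_0$ is part of the instance. It is zero for an isolated path, and can be arbitrary when the path lies inside a larger network. An instance is \emph{Gaussian} if $Y$, $\hY_0$ and the features are centered and jointly Gaussian.

We study paths on which $M$ \emph{parties} take turns, so that $S_{t+M}=S_t$. \emph{Pass} $p$ consists of learners $(p-1)M+1,\ldots,pM$. It ends at depth $D=pM$, and we write $\Err_p=\Err(pM)$. The instance has \emph{norm at most $A$} if
\begin{equation}\label{eq:norm}
Y=U_1+\cdots+U_M,\qquad U_i\in S_i,\qquad \|U_1\|+\cdots+\|U_M\|\leq A .
\end{equation}
In particular $A\geq1$. This is the usual $\ell_1$ bound on the coefficients of $Y$ over features of norm at most one. That bound implies \eqref{eq:norm}, and conversely each nonzero $U_i$ can be normalized and added to the features without changing $S_i$. Label noise orthogonal to the features and to $\hY_0$ affects no least squares fit, so our upper bounds also apply to excess error, with $Y$ standing for the best linear predictor.

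In \citet{krr}, learner $t$ outputs the orthogonal projection of $Y$ onto $V_t$, which we denote by $\LS_t$. In \citet{pal}, it minimizes a convex loss of its prediction and the label. We let it solve
\begin{equation}\label{eq:program}
\min_{F\in V_t}\ \bbE\,\ell_t\bigl(F,Y,\hY_{t-1}\bigr),
\end{equation}
where the \emph{parent-aware loss} $\ell_t\colon\bbR^3\to[0,\infty)$ is measurable and convex in its first argument. A \emph{protocol} is a sequence of such losses for which every program \eqref{eq:program} has a unique minimizer of finite value.

Since a child can rescale its parent's prediction, we measure the information in a prediction up to scale. If $\ip FY\neq0$, write
\[
F/\ip FY=Y+z(F),\qquad e(F)=\|z(F)\|^2 .
\]
We call $z(F)$, which is orthogonal to $Y$, the \emph{noise} of $F$. If $\ip FY=0$, set $e(F)=\infty$. The multiple of $F$ with the least error is its \emph{calibrated} version, and this error is
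\begin{equation}\label{eq:calibrated}
\min_{c\in\bbR}\|cF-Y\|^2=\frac{1}{1+1/e(F)}\leq e(F).
\end{equation}
A protocol is \emph{monotone} if $e(\hY_t)\leq e(\hY_{t-1})$ for all $t$. Equivalently, the squared correlation with the label never decreases. Least squares is monotone. We want to know how much faster a path can learn while keeping this guarantee for every learner.

\section{Main Results}
All our upper bounds use quadratic losses and hold without Gaussianity. To choose its loss, a learner needs only its position, $M$, $A$, and the second moments of its own inputs and the label. Our lower bounds allow the losses to depend on the entire instance.

\subsection{The Cyclic Instance}
Let $Z_1,\ldots,Z_k$ be centered and orthonormal, and set
\[
X_1=Z_1,\qquad X_i=Z_i-Z_{i-1}\quad(2\leq i\leq k),\qquad Y=Z_k,\qquad \hY_0=0 .
\]
There are $k$ parties, and party $i$ holds $X_i$. This is the worst case family of \citet{pal}, and its Gaussian member is due to \citet{krr}. For $p\leq k-1$, \citet{pal} proves $\Err_p\geq1/(36\sqrt p)$ for least squares on the whole family, and for every regular convex loss $\ell(\hY,Y)$ on the Gaussian member. \citet{rates} obtain the same order for the squared and logistic losses. Parent-aware losses remove this barrier.

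\begin{theorem}[Cyclic instance]\label{thm:cyclic}
Every instance in the family has a monotone protocol with
\[
\Err_p=\frac1{p+1}\qquad\text{for all }1\leq p\leq k-1 .
\]
On the Gaussian instance, no protocol has smaller error for any such $p$.
\end{theorem}

The value $1/(p+1)$ is the original lower bound of \citet{krr}. Their bound is therefore exact once the loss can see the parent.

\subsection{Two Parties}
On general instances of bounded norm, \citet{rates} show that least squares has error $O(M^2/D)$, with a matching lower bound for $M\geq8$ and $D\geq M^2$. With two parties its error can still be of order $1/D$ (Note~\ref{note:ls}). We improve this quadratically.

\begin{theorem}[Two parties]\label{thm:two}
Every two-party instance of norm at most $A$ has a monotone protocol with
\[
\Err_p\leq\frac{102A^3}{p^2}\qquad\text{for all }p\geq1 .
\]
For every $p\geq1$, there is a Gaussian two-party instance of norm at most $3$, with $\hY_0=0$, on which every protocol has $\Err_p\geq1/(2p+1)^2$.
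\end{theorem}

The protocol has each learner overshoot its least squares fit. Over-relaxation is a classical way to accelerate linear iterations on two fixed blocks \citep{young,golub-varga}; see also \citet{falt} and \citet{peng-yin}. Their spectral analyses do not apply here. Each learner refits the weight on its parent, which makes the iteration nonlinear, and $\hY_0$ need not lie in the span of the features.

\subsection{Three or More Parties}
Our main result is that acceleration is lost as soon as there is a third party.

\begin{theorem}[Three or more parties]\label{thm:three}
For every $M\geq3$ and $p\geq1$, there is a Gaussian $M$-party instance of norm at most $4$ on which every monotone protocol has
\[
\Err_p\geq\frac1{500p}.
\]
Conversely, every $M$-party instance of norm at most $A$ has a monotone protocol with $\Err_p\leq2A^2/(p+1)$ for all $p\geq1$.
\end{theorem}

The optimal rate is thus $\Theta(M/D)$. Parent-aware losses save a factor of order $M$ over least squares, and no more. The upper bound also holds on non-periodic paths that are \emph{$M$-covered}, meaning that every $M$ consecutive learners together see all features.

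The lower bound uses both monotonicity and a nonzero incoming prediction. That prediction can be supplied by one least squares learner placed before an $M$-covered path (Note~\ref{note:covered}). We do not determine the optimal rate for $M\geq3$ under the restriction $\hY_0=0$, or without monotonicity.

\section{Overall proof technique}
The first step reduces the choice of a loss to the choice of a number. The other steps analyze the resulting dynamics.
\begin{enumerate}[leftmargin=*,itemsep=0.5em]
\item \citet{pal} uses a conditioning argument of \citet{li-duan} to show that, on Gaussian data, the output is a multiple of $\LS_t$. Conditioning also on the parent confines the output to $\spn\{\LS_t,\hY_{t-1}\}$ (Lemma~\ref{lem:plane}). Up to scale, a monotone learner then has one parameter $\rho\in[-1,1]$ (Lemma~\ref{lem:step}). It copies its parent at $\rho=-1$, runs least squares at $\rho=0$, and reflects its parent through the least squares fit at $\rho=1$.

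\item On a difference feature, least squares averages two coefficients, whereas reflection swaps them. On the cyclic instance, a pass of swaps shifts the coefficient vector without changing its shape. This gives Theorem~\ref{thm:cyclic}.

\item With two parties, the inner product between a learner's correction and its share $U_i$ of the label accumulates from one turn to the next. It acts as momentum, although only one prediction is passed along. The schedule $\rho_t=1-n/t$, for a suitable constant $n$, converts this into error $O(1/t^2)$ (Lemma~\ref{lem:energy}).

\item For three parties, the incoming prediction is the label plus a small noise that no feature can cancel. Monotone learners can only dilute this noise by adding other noisy copies of the label. We index these copies by a binary tree, with a single point of entry at the root. Branching keeps the norm of the instance bounded. A potential function keeps the coefficients bounded (Lemmas~\ref{lem:mixing} and~\ref{lem:root}), so each pass admits only a bounded amount of new weight.
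\end{enumerate}

\section{Vertex Transformations}\label{sec:vertex}

\begin{lemma}[Reachable predictors]\label{lem:plane}
On a Gaussian instance, every protocol satisfies $\hY_t\in\spn\{\LS_t,\hY_{t-1}\}$. On any instance, the loss $\ell_t(\hat y,y,y')=(\hat y-ay-by')^2$ produces $\hY_t=a\LS_t+b\hY_{t-1}$.
\end{lemma}
\begin{proof}
Write $\hY_t=F_1+F_2$, where $F_1$ lies in the stated span and $F_2\in V_t$ is orthogonal to it. Then $\ip{F_2}Y=\ip{F_2}{\LS_t}=0$. By Gaussianity, $F_2$ is centered and independent of $(F_1,Y,\hY_{t-1})$. Jensen's inequality, conditionally on this triple, shows that $F_1$ does at least as well as $\hY_t$ in \eqref{eq:program}. Uniqueness gives $F_2=0$. For the second claim, the minimizer is the projection of $aY+b\hY_{t-1}$ onto $V_t$.
\end{proof}

Write $z_t=z(\hY_t)$ and $e_t=e(\hY_t)$. If $e_{t-1}<\infty$, then $\LS_t\neq0$, and we define
\[
z_t^*=z(\LS_t),\qquad e_t^*=\|z_t^*\|^2,\qquad d_t=z_{t-1}-z_t^*,\qquad K_t=\|d_t\|^2 .
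\]
By \eqref{eq:calibrated}, $z_t^*$ is the shortest noise of any predictor in $V_t$. Learner $t$ takes a \emph{$\rho$-step} if $z_t=z_t^*-\rho d_t$. By Lemma~\ref{lem:plane}, a quadratic loss can implement any $\rho$-step with a calibrated output. Our monotone protocols always use calibrated outputs.

\begin{lemma}[Monotone steps]\label{lem:step}
Suppose that $e_{t-1}<\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $U\in V_t$, we have $\ip{z_t^*}U=e_t^*\ip YU$.
\item We have $e_{t-1}=e_t^*+K_t$, and a $\rho$-step gives $e_t=e_t^*+\rho^2K_t$.
\item If $S_t\perp Y$, then $d_t$ is the orthogonal projection of $z_{t-1}$ onto $S_t$.
\item In a monotone protocol on a Gaussian instance, learner $t$ takes a $\rho$-step for some $\rho\in[-1,1]$.
\end{enumerate}
\end{lemma}

Lemmas stated without proof are proved in Appendix~\ref{app:proofs}.

\section{The Cyclic Instance}\label{sec:cyclic}
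Lemma~\ref{lem:plane} extends the support argument of \citet{krr} to all protocols. We state it with one extra feature, for use in Section~\ref{sec:two}.

\begin{lemma}[Support bound]\label{lem:support}
Let $X_0,Z_1,\ldots,Z_k$ be independent standard Gaussians, and let $Y=\sqrt{1-\gamma^2}\,X_0+\gamma Z_k$ with $0<\gamma\leq1$. Suppose each learner holds pairwise orthogonal features from $X_0,X_1,\ldots,X_k$. For $0\leq j\leq k-1$, let
\[
\cL_j=\bbR X_0+\spn\{X_i:k-j<i\leq k\}.
\]
Every predictor in $\cL_j$ has error at least $\gamma^2/(j+1)$. In any protocol, $\hY_{t-1}\in\cL_j$ implies $\hY_t\in\cL_j+\bbR X_{k-j}$, and it implies $\hY_t\in\cL_j$ if learner $t$ does not hold $X_{k-j}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cyclic}]
Use least squares throughout the first pass, and at the last learner of every later pass. All other learners take $1$-steps. This protocol is monotone. We claim that the noise after pass $p\leq k-1$ is
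\begin{equation}\label{eq:flat}
-\frac1p\,(Z_{k-p}+\cdots+Z_{k-1}).
\end{equation}
The first pass outputs $(Z_k-Z_{k-1})/2$, so the claim holds for $p=1$.

Suppose it holds for some $p\leq k-2$, and consider the next pass. The noise does not involve $Z_1$, so the first learner leaves it unchanged. For $2\leq i\leq k-1$, Lemma~\ref{lem:step}(iii) shows that the $i$-th learner swaps the coefficients of $Z_{i-1}$ and $Z_i$. These swaps produce the noise $-\frac1p(Z_{k-p-1}+\cdots+Z_{k-2})$. The last learner's feature $Y-Z_{k-1}$ has noise $-Z_{k-1}$. The two noises are orthogonal, with squared norms $1/p$ and $1$, so their shortest affine combination has weights $p/(p+1)$ and $1/(p+1)$. This proves \eqref{eq:flat} for $p+1$. Hence $e_{pk}=1/p$, and $\Err_p=1/(p+1)$ by \eqref{eq:calibrated}.

For the lower bound, apply Lemma~\ref{lem:support} with $\gamma=1$. Within a pass, $X_{k-j-1}$ is seen before $X_{k-j}$, so the index $j$ grows by at most one per pass. Thus $\hY_{pk}\in\cL_p$.
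\end{proof}

\section{Two Parties}\label{sec:two}
Extend the path indefinitely, and extend \eqref{eq:norm} periodically. Then $U_t\in S_t$ and $U_t+U_{t+1}=Y$ for all $t\geq1$. Our protocol starts with a few turns of least squares.

\begin{lemma}[Initial turns]\label{lem:initial}
If $n\geq4$ and learners $1,\ldots,n-1$ use least squares, then $\Err(n-1)\leq e_{n-1}\leq2A^2/n$.
\end{lemma}

The remaining turns are controlled by an inequality for real sequences. Its schedule and weighted energy are modeled on analyses of Nesterov's method, such as that of \citet{su}.

\begin{lemma}[Energy bound]\label{lem:energy}
Let $A,B>0$, let $n\geq\max\{8,16B\}$ be an integer, and put $\rho_t=1-n/t$. Suppose real sequences $E_t,K_t,a_t$ satisfy $E_{n-1}\leq2A^2/n$ and, for all $t\geq n$,
\begin{gather}
0\leq K_t\leq E_{t-1},\qquad E_t=E_{t-1}-(1-\rho_t^2)K_t,\qquad |a_t|\leq A\sqrt{K_t},\label{eq:energy}\\
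E_t\leq a_{t+1}-\rho_ta_t+B(K_t+K_{t+1}).\label{eq:momentum}
\end{gather}
Then $E_D\leq24nA^2/D^2$ for every $D\geq n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $n=\lceil16A\rceil\leq17A$. Learners $t<n$ use least squares, and learner $t\geq n$ takes a $\rho_t$-step with $\rho_t=1-n/t$. By Lemmas~\ref{lem:initial} and~\ref{lem:step}(ii), these steps are well defined and the protocol is monotone. For $t\geq n$, put
\[
a_t=-\ip{d_t}{U_t},\qquad \alpha_t=\ip Y{U_t}.
\]
Then $\alpha_t+\alpha_{t+1}=1$ and $|\alpha_t|\leq A$, and \eqref{eq:energy} holds with $E_t=e_t$.

The noise $z_t$ has the two expressions
\[
z_t^*-\rho_td_t=z_{t+1}^*+d_{t+1}.
\]
Take inner products with $U_{t+1}$, writing it as $Y-U_t$ on the left. Since $z_t^*$ and $d_t$ are orthogonal to $Y$, Lemma~\ref{lem:step}(i) gives $-\alpha_te_t^*-\rho_ta_t=\alpha_{t+1}e_{t+1}^*-a_{t+1}$. By Lemma~\ref{lem:step}(ii),
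\[
a_{t+1}-\rho_ta_t=\alpha_te_t^*+\alpha_{t+1}e_{t+1}^*
=e_t-\alpha_t\rho_t^2K_t-\alpha_{t+1}K_{t+1}.
\]
This implies \eqref{eq:momentum} with $B=A$. Lemma~\ref{lem:energy} yields $\Err(D)\leq e_D\leq408A^3/D^2$ for $D\geq n$. For $D<n$, the bound $408A^3/D^2$ exceeds $1\geq\Err(D)$. Now set $D=2p$.

For the lower bound, use Lemma~\ref{lem:support} with $k=2p+1$ and $\gamma^2=1/k$. Give the features of odd index to one party and those of even index to the other. Splitting $Y=\sqrt{1-\gamma^2}X_0+\gamma(X_1+\cdots+X_k)$ accordingly gives $\|U_1\|^2+\|U_2\|^2\leq3$, so the norm is at most $\sqrt6$. Every protocol has $\hY_{2p}\in\cL_{2p}$, and hence $\Err_p\geq1/(2p+1)^2$.
\end{proof}

\paragraph{Improving the dependence on $A$.}
If only the squared error has to be non-increasing, a single sequence of losses serves all instances and saves a factor of $A$.

\begin{theorem}\label{thm:fixed}
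Let $\rho_t=\max\{0,1-8/t\}$ and $\ell_t(\hat y,y,y')=\bigl(\hat y-y-\rho_t(y-y')\bigr)^2$. On every two-party instance of norm at most $A$, $\Err(t)$ is non-increasing and $\Err_p\leq48A^2/p^2$.
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. Up to terms free of $\hat y$, this loss is $(1+\rho_t)(\hat y-y)^2-\rho_t(\hat y-y')^2$. It rewards disagreement with the parent, as in the negative correlation learning of \citet{liu-yao}. Its outputs need not be calibrated, and we do not claim that it is monotone in the sense of Section~\ref{sec:setup}.

\begin{note}\label{note:ls}
Least squares does not achieve these rates. Let $Y,Z,\Xi$ be orthonormal, let $\hY_0=Y-\Xi$, and let the parties hold $Y-Z$ and $Z$. Suppose a pass starts with a noise that is a multiple of $\Xi$, of squared norm $1/P\leq1$. The first learner combines it with $-Z$, using weights $P/(P+1)$ and $1/(P+1)$, and the second deletes the $Z$ term. So $P$ becomes $(P+1)^2/P\leq P+3$. Starting from $P=1$, we get $\Err_p\geq1/(3p+2)$.
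\end{note}

\section{Three or More Parties}\label{sec:three}
In Note~\ref{note:ls}, a reflection by the second party flips the sign of the coefficient of $Z$. Alternating this with reflections by the first party builds up a large coefficient, which dilutes $\Xi$ quickly. We now replace the feature $Z$ by differences along a tree. They still express $Z$ with bounded norm, but their reflections only permute coefficients.

\subsection{The tree instance}
Take the infinite rooted binary tree with root $o$, and let $|v|$ be the depth of a vertex $v$. Color the edges with $1,2,3$ so that the root meets colors $2$ and $3$, and every other vertex meets each color once. Let $\sigma_c$ be the involution of the vertex set that exchanges the endpoints of every edge of color $c$, with $\sigma_1(o)=o$.

Fix $M\geq3$ and $p\geq1$, and set $D=pM$ and $N=400p$. Let $Y$ and $Z_v$, for $|v|\leq D+1$, be independent standard Gaussians, and put $Z_v=0$ for deeper vertices. Let $\Xi\sim\mathcal N(0,N)$ be independent of these. The instance is as follows.
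\begin{itemize}[leftmargin=*]
\item Party $c\in\{1,2,3\}$ holds the nonzero differences $Z_u-Z_v$ over the edges $\{u,v\}$ of color $c$, where $u$ is the parent of $v$.
\item Party $1$ also holds $Y-Z_o$. Parties $4,\ldots,M$ are copies of party $3$.
\item The incoming prediction is $\hY_0=(NY-\Xi)/(N+1)$.
\end{itemize}
The features within each party are pairwise orthogonal. Every vertex has two children, so
\[
Y=(Y-Z_o)+\sum_{v\neq o}2^{-|v|}\bigl(Z_{{\rm parent}(v)}-Z_v\bigr).
\]
Grouping the terms by color gives $\sum_{c=1}^3\|U_c\|^2\leq2+2\sum_{j\geq1}2^j4^{-j}=4$. The norm of the instance is therefore at most $\sqrt{12}<4$.

\subsection{Coefficient dynamics}
For a finitely supported real function $m$ on the vertices, let $\|m\|$ be its Euclidean norm, and define
\[
\lambda(m)=N+\sum_vm_v,\qquad Q(m)=N+\|m\|^2,\qquad F(m)=\lambda(m)Y-\Xi-\sum_vm_vZ_v .
\]
Thus $\hY_0$ is a multiple of $F(0)$. If $m$ is supported on depths at most $D$ and $\lambda(m)\neq0$, then
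\begin{equation}\label{eq:tree-error}
e(F(m))=Q(m)/\lambda(m)^2\geq N/\lambda(m)^2 .
\end{equation}
Our goal is to keep $\lambda$ close to $N$. When a color $c$ is understood, write $m^\pm=\frac12(m\pm m\circ\sigma_c)$. These two functions are orthogonal, and the entries of $m^-$ sum to zero. Let $\one_o$ be the indicator of the root.

\begin{lemma}[Tree transformations]\label{lem:tree}
Suppose learner $t\leq D$ of a monotone protocol holds the edges of color $c$ and receives a nonzero multiple of $F(m)$. Suppose also that $m$ is supported on depths at most $t-1$, and that $\lambda=\lambda(m)>0$. In each case below, the learner outputs a nonzero multiple of $F(m')$, with $m'$ supported on depths at most $t$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $c\in\{2,3\}$, then $m'=m^++\kappa m^-$ for some $|\kappa|\leq1$.
\item If $c=1$, define
\[
L=\lambda-m_o,\qquad G=N+\|m^+\|^2-m_o^2,\qquad \delta=m_o-G/L .
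\]
Provided that $L>0$ and $|\delta|<\lambda$, we have
\[
m'=m^++\kappa m^-+(\kappa-1)\delta\,\one_o\qquad\text{for some }\ |\kappa|\leq\frac{\lambda+|\delta|}{\lambda-|\delta|}.
\]
\end{enumerate}
\end{lemma}

\subsection{A maximum principle}
\paragraph{Proof Strategy.}
Only party $1$ changes $\lambda$, and it does so through a single coefficient. If the level $G/L$ were always $1$, and $|\kappa|$ were always at most $1$, all coefficients would stay in $[0,2]$. Each pass would then change $\lambda$ by at most $2$. This resembles the conductance bound for lifted Markov chains \citep{clp}.

The difficulty is that $G$ depends on the whole vector $m$, which the other parties can rearrange. Repeated reflections about a moving level could make one coefficient grow. To rule this out, we give each vertex its own level: the one its coefficient would meet if swaps carried it back to the root. This is well defined because the route to the root is unique.

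Define involutions $\tau_v$ recursively. Let $\tau_o=\sigma_1$, and let $\tau_v=\sigma_c\tau_u\sigma_c$ when $v$ is the child of $u$ along an edge of color $c$. Then
\begin{equation}\label{eq:equivariance}
\tau_{\sigma_c(v)}=\sigma_c\tau_v\sigma_c\qquad\text{for every vertex }v\text{ and color }c .
\end{equation}
Indeed, this is the definition if $\sigma_c(v)$ is a child of $v$. It follows from $\sigma_c^2={\rm id}$ if $\sigma_c(v)$ is the parent of $v$, or if $(v,c)=(o,1)$. Now set
\[
s_v(m)=\Bigl\|\frac{m+m\circ\tau_v}2\Bigr\|^2,\qquad h_v(m)=\lambda(m)\,m_v-N-s_v(m),
\]
and define the potential
\[
\Psi(m)=H(m)+Q(m),\qquad\text{where}\qquad H(m)=\sup_v|h_v(m)| .
\]
Since $0\leq s_v(m)\leq\|m\|^2$, the potential controls every coefficient:
\begin{equation}\label{eq:sup}
|\lambda(m)\,m_v|\leq\Psi(m).
\end{equation}

\begin{lemma}[Maximum principle]\label{lem:mixing}
For every color and every $\kappa\in\bbR$,
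\[
\Psi(m^++\kappa m^-)\leq\max\{1,2\kappa^2-1\}\,\Psi(m).
\]
\end{lemma}

In particular, parties $2,\ldots,M$ never increase $\Psi$, because any rise in $H$ is offset by a fall in $Q$. Party $1$ can increase it only by a constant.

\begin{lemma}[A turn of party $1$]\label{lem:root}
In Lemma~\ref{lem:tree}, suppose that $c=1$, $\Psi(m)\leq3N$ and $\lambda(m)\geq3N/4$. Then the conditions of part (ii) hold, and
\[
\Psi(m')\leq\Psi(m)+400,\qquad |\lambda(m')-\lambda(m)|\leq7 .
\]
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:three}]
We claim that after $t\leq D$ learners, of whom $j\leq p$ belong to party $1$, the prediction is a nonzero multiple of $F(m)$, where $m$ is supported on depths at most $t$ and
\[
\Psi(m)\leq2N+400j,\qquad |\lambda(m)-N|\leq7j .
\]
This holds at $t=0$, since $\Psi(0)=2N$ and $\lambda(0)=N$. As $N=400p$, the two bounds imply $\Psi(m)\leq3N$ and $|\lambda(m)-N|\leq N/50$. Lemma~\ref{lem:root} therefore gives the inductive step for party $1$. Lemmas~\ref{lem:tree}(i) and~\ref{lem:mixing} give it for the other parties, which leave $\lambda$ unchanged.

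At $t=D$, equation \eqref{eq:tree-error} gives $1/e_D\leq(1.02)^2N\leq417p$. By \eqref{eq:calibrated},
\[
\Err_p\geq\frac1{1+417p}\geq\frac1{418p}.\qedhere
\]
\end{proof}

The proof never uses the order of the turns. It applies to any sequence of $D$ learners in which party $1$ appears at most $p$ times.

\begin{note}\label{note:covered}
The incoming prediction need not come from a private feature. Let $W$ be a new independent standard Gaussian. Give $W$ to party $2$, and give $W+\varepsilon\hY_0$ to party $3$. For $\varepsilon>0$, a least squares learner who sees just these two features outputs $\hY_0$. Placing it before the path gives a network in which the path is $M$-covered.

For small $\varepsilon$, the bound $1/(500p)$ persists. By Lemma~\ref{lem:step}(iv), $e_D$ is determined by $\varepsilon$ and $(\rho_1,\ldots,\rho_D)\in[-1,1]^D$. At $\varepsilon=0$, with $\hY_0$ kept fixed, the new features have no effect. Moreover, each learner's inputs are then linearly independent, since only the parent's prediction involves $\Xi$. So $e_D$ is continuous at every point of the compact set $\{0\}\times[-1,1]^D$, on which it is at least $1/(417p)$.
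\end{note}

\subsection{The matching upper bound}
The factor $M$ is saved by declining small improvements, which keeps the residual fixed until some learner can make real progress on it. The analysis is the standard one for greedy approximation \citep{devore}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:three}]
Let $\theta_p=2A^2/(p(p+1))$. Learner $t$ in pass $p$ compares $\LS_t$ with the calibrated version $F$ of its parent's prediction. It outputs $\LS_t$ if this improves on the error of $F$ by at least $\theta_p$, and outputs $F$ otherwise. By Lemma~\ref{lem:plane}, this defines a protocol, and it is monotone.

We use induction on $p$. The calibrated version of $\hY_0$ has error at most $1\leq2A^2$, which is the claim for $p=0$. If some learner in pass $p$ meets the threshold, then $\Err_p\leq2A^2/p-\theta_p=2A^2/(p+1)$. Otherwise every learner in the pass outputs the same $F$. The residual $r=Y-F$ is orthogonal to $F$, and its projection onto each $V_t$ in the pass has squared norm below $\theta_p$. Hence
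\[
\Err_p=\ip rY=\sum_{i=1}^M\ip r{U_i}\leq A\sqrt{\theta_p}\leq\frac{2A^2}{p+1}.
\]
The decomposition \eqref{eq:norm} may change from pass to pass, so the proof applies to all $M$-covered paths.
\end{proof}

\section*{Acknowledgements and Disclosure of AI Usage}
The question was prompted by the invariance under changes of loss proved by \citet{pal}. This paper was written by Claude, an AI model. Its proofs have not been refereed or machine-checked.

\appendix
\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}
Let $q=\LS_t$. Since $\ip qY=\|q\|^2$, we have $Y+z_t^*=q/\|q\|^2$ and $1+e_t^*=1/\|q\|^2$. For $U\in V_t$, we have $\ip qU=\ip YU$. Thus $\ip{Y+z_t^*}U=(1+e_t^*)\ip YU$, which is (i).

The vector $d_t=(Y+z_{t-1})-(Y+z_t^*)$ lies in $V_t$ and is orthogonal to $Y$. By (i), it is orthogonal to $z_t^*$, which gives (ii).

If $S_t\perp Y$, the noises of predictors in $V_t$ form the affine space $z_{t-1}+S_t$. Its shortest element is $z_t^*$, which gives (iii).

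For (iv), Lemma~\ref{lem:plane} gives $\hY_t=a(Y+z_t^*)+b(Y+z_{t-1})$. Here $a+b\neq0$, because $e_t<\infty$. So the learner takes a $\rho$-step with $\rho=-b/(a+b)$. If $K_t>0$, then (ii) and monotonicity force $|\rho|\leq1$. If $K_t=0$, we may take $\rho=0$. \qed

\subsection{Proof of Lemma~\ref{lem:support}}
For $F\in\cL_j$, the coefficients of $Y-F$ on $Z_{k-j},\ldots,Z_k$ sum to $\gamma$. Cauchy--Schwarz gives the error bound.

A feature $X_i$ with $1\leq i<k-j$ is orthogonal to $Y$, to $\cL_j$, and to the other features of any learner holding it. If $\hY_{t-1}\in\cL_j$, such a feature therefore has weight zero in $\LS_t$. The remaining features lie in $\cL_j$, except for $X_{k-j}$. Lemma~\ref{lem:plane} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:initial}}
Write $r_t=Y-\hY_t$ and $E_t=\|r_t\|^2$. We may assume $E_{n-1}>0$. For $1\leq t\leq n-2$, orthogonality of least squares residuals gives
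\[
E_t=\ip{r_t}Y=\ip{r_t}{U_{t+1}}=\ip{r_t-r_{t+1}}{U_{t+1}}\leq A\sqrt{E_t-E_{t+1}} .
\]
Hence $E_t-E_{t+1}\geq E_tE_{t+1}/A^2$, that is, $1/E_{t+1}\geq1/E_t+1/A^2$. Since $E_1\leq1$ and the outputs are calibrated, \eqref{eq:calibrated} yields
\[
\frac1{e_{n-1}}=\frac1{E_{n-1}}-1\geq\frac{n-2}{A^2}\geq\frac n{2A^2}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}
For $t\geq n$, we have $(t+1)^3-t^3\leq4t^2$ and $1-\rho_t^2\geq n/t$. So \eqref{eq:energy} gives
\begin{equation}\label{eq:weighted}
(t+1)^3E_t-t^3E_{t-1}\leq4t^2E_t-nt^2K_t .
\end{equation}
Next, multiply \eqref{eq:momentum} by $t^2$ and sum over $n\leq t\leq D$. The coefficient of $a_n$ vanishes, because $\rho_n=0$. For $n<t\leq D$, the coefficient of $a_t$ is $(t-1)^2-t^2\rho_t=(n-2)t+1\in[0,nt]$. Using $K_{D+1}\leq E_D$, we obtain
\[
\sum_{t=n}^Dt^2E_t\leq AD^2\sqrt{E_D}+BD^2E_D+\sum_{t=n}^D\Bigl(nAt\sqrt{K_t}+2Bt^2K_t\Bigr).
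\]
Sum \eqref{eq:weighted} over the same range and substitute this bound. Since $n-8B\geq n/2$,
\[
D^3E_D\leq n^3E_{n-1}+4AD^2\sqrt{E_D}+4BD^2E_D+n\sum_{t=n}^D\Bigl(4At\sqrt{K_t}-\tfrac12t^2K_t\Bigr).
\]
Each summand is at most $\max_x(4Ax-x^2/2)=8A^2$. The other three terms satisfy
\[
n^3E_{n-1}\leq2nA^2D,\qquad 4AD^2\sqrt{E_D}\leq\tfrac14D^3E_D+16A^2D,\qquad 4BD^2E_D\leq\tfrac14D^3E_D .
\]
As $16\leq2n$, we conclude that $\frac12D^3E_D\leq12nA^2D$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Put $r_t^*=Y-\LS_t$ and $g_t=\LS_t-\hY_{t-1}$. These vectors are orthogonal, and Lemma~\ref{lem:plane} gives
\[
Y-\hY_{t-1}=r_t^*+g_t,\qquad Y-\hY_t=r_t^*-\rho_tg_t .
\]
In this proof, set $E_t=\Err(t)$, $K_t=\|g_t\|^2$ and $a_t=\frac12\ip{g_t}{U_t-U_{t+1}}$. Then \eqref{eq:energy} holds for every $t\geq1$, so the error is non-increasing.

We have $\ip{r_t^*}{U_t}=0$ and $\ip{r_t^*}{U_{t+1}}=\ip{r_t^*}Y=\|r_t^*\|^2$. Take the inner product of $r_t^*-\rho_tg_t=r_{t+1}^*+g_{t+1}$ with $\frac12(U_{t+1}-U_t)$. This gives
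\[
a_{t+1}-\rho_ta_t=\tfrac12\bigl(\|r_t^*\|^2+\|r_{t+1}^*\|^2\bigr)\geq E_t-\tfrac12(K_t+K_{t+1}).
\]
Lemmas~\ref{lem:initial} and~\ref{lem:energy}, with $B=\frac12$ and $n=8$, give $E_D\leq192A^2/D^2$ for $D\geq8$. For $1\leq D<8$, this follows from $E_D\leq1$. Set $D=2p$. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}
The functions $m$ and $m^\pm$ are supported on depths at most $t\leq D$. The truncated features, namely the $Z_v$ with $|v|=D+1$, are therefore orthogonal to all predictors and residuals below.

For (i), the incoming noise is $-(\Xi+\sum_vm_vZ_v)/\lambda$. Its projection onto $S_t$ is $-\sum_vm_v^-Z_v/\lambda$. Parts (iii) and (iv) of Lemma~\ref{lem:step} give the claim with $\kappa=-\rho$.

For (ii), note that $m_o^-=0$. Set
\[
y=m^+-m_o\one_o,\qquad x=G/L>0,\qquad m^*=y+x\one_o,\qquad \Lambda=\lambda(m^*)=L+x=\lambda-\delta .
\]
Then $G=N+\|y\|^2$ and $m-m^*=m^-+\delta\one_o$. Consequently
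\[
F(m)-F(m^*)=\delta(Y-Z_o)-\sum_vm_v^-Z_v\in S_t,
\]
so $V_t=S_t+\bbR F(m^*)$. Consider
\[
R=(\Lambda+x)Y-F(m^*)=xY+xZ_o+\Xi+\sum_vy_vZ_v .
\]
This is orthogonal to $Y-Z_o$. It is orthogonal to the differences of color $1$, since $y\circ\sigma_1=y$. Finally,
\[
\ip R{F(m^*)}=x\Lambda-x^2-N-\|y\|^2=xL-G=0 .
\]
Hence $R\perp V_t$, and $\LS_t=F(m^*)/(\Lambda+x)$.

By Lemma~\ref{lem:step}(iv), for some $|\rho|\leq1$ the output is a nonzero multiple of
\[
(1+\rho)\frac{F(m^*)}\Lambda-\rho\frac{F(m)}\lambda
=\frac{\lambda+\rho\delta}{\Lambda\lambda}\Bigl((1-\kappa)F(m^*)+\kappa F(m)\Bigr),
\qquad \kappa=-\rho\,\frac{\lambda-\delta}{\lambda+\rho\delta}.
\]
Here $\lambda+\rho\delta>0$, because $|\delta|<\lambda$, and the bound on $|\kappa|$ follows. Since $F$ is affine, the expression in parentheses is $F(m')$ with $m'=m^*+\kappa(m^-+\delta\one_o)$. This is the stated formula. \qed

\subsection{Proof of Lemma~\ref{lem:mixing}}
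Write $\sigma=\sigma_c$ and
\[
\widetilde m=m^++\kappa m^-=\tfrac{1+\kappa}2\,m+\tfrac{1-\kappa}2\,m\circ\sigma .
\]
Then $\lambda(\widetilde m)=\lambda(m)$. Expanding the quadratic form $s_v$ gives
\[
s_v(\widetilde m)=\tfrac{1+\kappa}2s_v(m)+\tfrac{1-\kappa}2s_v(m\circ\sigma)-(1-\kappa^2)s_v(m^-).
\]
Composition with $\sigma$ preserves norms, so \eqref{eq:equivariance} shows that
\[
s_v(m\circ\sigma)=\bigl\|\tfrac12(m+m\circ\sigma\tau_v\sigma)\bigr\|^2=s_{\sigma(v)}(m).
\]
Therefore
\[
h_v(\widetilde m)=\tfrac{1+\kappa}2h_v(m)+\tfrac{1-\kappa}2h_{\sigma(v)}(m)+(1-\kappa^2)s_v(m^-).
\]
It follows that
\[
H(\widetilde m)\leq\max\{1,|\kappa|\}H(m)+|1-\kappa^2|\,\|m^-\|^2,
\qquad\text{while}\qquad
Q(\widetilde m)=Q(m)-(1-\kappa^2)\|m^-\|^2 .
\]
Add the two relations. If $|\kappa|\leq1$, the terms in $\|m^-\|^2$ cancel. If $|\kappa|>1$, use $|\kappa|\leq2\kappa^2-1$ and $\|m^-\|^2\leq Q(m)$. \qed

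\subsection{Proof of Lemma~\ref{lem:root}}
Recall that $N\geq400$. By \eqref{eq:sup}, $|m_v|\leq4$ for all $v$. Hence $L\geq3N/4-4\geq2N/3$. Since $\tau_o=\sigma_1$,
\begin{equation}\label{eq:root-identity}
h_o(m)=\lambda m_o-N-\|m^+\|^2=Lm_o-G=L\delta .
\end{equation}
Also $H(m)=\Psi(m)-Q(m)\leq2N$, so $|\delta|\leq3$. Thus Lemma~\ref{lem:tree}(ii) applies, and
\[
|\kappa|\leq1+\frac6{\lambda-3}\leq\bar\kappa:=1+\frac9N,\qquad 2\bar\kappa^2-1\leq1+\frac{37}N .
\]
Write $m'=\widetilde m+\Delta\one_o$, where $\widetilde m=m^++\kappa m^-$ and $\Delta=(\kappa-1)\delta$. Then $|\lambda(m')-\lambda(m)|=|\Delta|\leq7$, which is the second claim. We also have $|\widetilde m_v|\leq4\bar\kappa\leq5$ for all $v$, and
\begin{equation}\label{eq:Q-change}
Q(m')-Q(\widetilde m)=2m_o\Delta+\Delta^2\leq105 .
\end{equation}

First let $v\neq o$. Since $\tau_v$ is an involution,
\[
|s_v(m')-s_v(\widetilde m)|=\bigl|\Delta(\widetilde m_o+\widetilde m_{\tau_v(o)})+\Delta^2s_v(\one_o)\bigr|\leq70+49=119 .
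\]
Further, $|\lambda(m')m'_v-\lambda(\widetilde m)\widetilde m_v|=|\Delta\widetilde m_v|\leq35$. Lemma~\ref{lem:mixing} gives $\Psi(\widetilde m)\leq(1+37/N)\Psi(m)\leq\Psi(m)+111$. Together with \eqref{eq:Q-change}, these bounds yield
\[
|h_v(m')|+Q(m')\leq\Psi(\widetilde m)+119+35+105\leq\Psi(m)+370 .
\]

Now let $v=o$. The numbers $L$ and $G$ depend only on the entries of $m^+$ away from the root, which the update preserves. So \eqref{eq:root-identity} gives $h_o(m')=L(\delta+\Delta)=\kappa h_o(m)$. Since $Q(\widetilde m)\leq\bar\kappa^2Q(m)$,
\[
|h_o(m')|+Q(m')\leq\bar\kappa^2\Psi(m)+105\leq\Psi(m)+216 .
\]
Taking the supremum over $v$ proves the first claim. \qed

\begin{thebibliography}{12}

\bibitem[Bateni et~al.(2026)]{rates}
M.~Bateni, Z.~Hadizadeh, M.~Hajiaghayi, M.~JafariRaviz, and S.~Taherijam.
\newblock Optimal rates for agentic networked information aggregation.
\newblock arXiv:2609.05318, 2026.

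\bibitem[Chen et~al.(1999)]{clp}
F.~Chen, L.~Lov\'asz, and I.~Pak.
\newblock Lifting Markov chains to speed up mixing.
\newblock In \emph{ACM Symposium on Theory of Computing (STOC)}, 1999.

\bibitem[DeVore and Temlyakov(1996)]{devore}
R.~A. DeVore and V.~N. Temlyakov.
\newblock Some remarks on greedy algorithms.
\newblock \emph{Advances in Computational Mathematics}, 5:173--187, 1996.

\bibitem[F\"alt and Giselsson(2017)]{falt}
M.~F\"alt and P.~Giselsson.
\newblock Optimal convergence rates for generalized alternating projections.
\newblock arXiv:1703.10547, 2017.

\bibitem[Golub and Varga(1961)]{golub-varga}
G.~H. Golub and R.~S. Varga.
\newblock Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Parts I and II.
\newblock \emph{Numerische Mathematik}, 3:147--168, 1961.

\bibitem[Kearns et~al.(2026)]{krr}
M.~Kearns, A.~Roth, and E.~Ryu.
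\newblock Networked information aggregation via machine learning.
\newblock In \emph{ACM--SIAM Symposium on Discrete Algorithms (SODA)}, 2026. arXiv:2507.09683.

\bibitem[Li and Duan(1989)]{li-duan}
K.-C. Li and N.~Duan.
\newblock Regression analysis under link violation.
\newblock \emph{The Annals of Statistics}, 17(3):1009--1052, 1989.

\bibitem[Liu and Yao(1999)]{liu-yao}
Y.~Liu and X.~Yao.
\newblock Ensemble learning via negative correlation.
\newblock \emph{Neural Networks}, 12(10):1399--1404, 1999.

\bibitem[Pal(2026)]{pal}
A.~Pal.
\newblock Optimal lower bounds for networked information aggregation.
\newblock arXiv:2608.15472, 2026.

\bibitem[Peng and Yin(2024)]{peng-yin}
L.~Peng and W.~Yin.
\newblock Block acceleration without momentum: On optimal stepsizes of block gradient descent for least-squares.
\newblock arXiv:2405.16020, 2024.

\bibitem[Su et~al.(2016)]{su}
W.~Su, S.~Boyd, and E.~J. Cand\`es.
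\newblock A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights.
\newblock \emph{Journal of Machine Learning Research}, 17(153):1--43, 2016.

\bibitem[Young(1954)]{young}
D.~Young.
\newblock Iterative methods for solving partial difference equations of elliptic type.
\newblock \emph{Transactions of the American Mathematical Society}, 76:92--111, 1954.

\end{thebibliography}

\end{document}
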